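\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\msg}{\mathsf{M}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{Sketching the Spectral Norm of a Sparse Matrix Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $\bv{A},\bv{B}\in\R^{n\times d}$ are sketched separately, using only a shared random seed. Daliri, Freire, Li, and Musco showed that sparse rows make the sketches much smaller when $\bv{A}^T\bv{B}$ is wanted in Frobenius norm. In spectral norm they do not: even one non-zero per row forces size $\Omega(d^2/\epsilon^2)$, the cost of a dense linear sketch. We ask what happens when only the \emph{number} $\|\bv{A}^T\bv{B}\|_2$ is wanted, to error $\epsilon\|\bv{A}\|_2\|\bv{B}\|_2$. We prove that the optimal sketch size for a matrix with $s$ non-zeros per row is $\sqrt{s}\,d^{3/2}/\epsilon^2$, up to logarithmic factors, for all $1\le s\le d$. The upper bound uses coordinated sampling, and recovers the top singular value from samples that are too noisy to approximate the product itself. The lower bound holds for arbitrary sketches. As an application, we estimate the top canonical correlation of two separately sketched tables from $\tilde O(d^{3/2}/\epsilon^2)$ rows of each, which is nearly optimal for constant $s$.
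\end{abstract}

\section{Introduction}
Random sketches make it possible to compare large matrices that are never stored in the same place. A typical use is search: every matrix in a collection is compressed once, and a query matrix is later scored against each of the summaries. Many natural scores for a pair $\bv{A},\bv{B}\in\R^{n\times d}$ are functions of the product $\bv{A}^T\bv{B}$. Among the most basic is
\begin{align*}
\|\bv{A}^T\bv{B}\|_2=\max_{\|\bv{x}\|_2=\|\bv{y}\|_2=1}\langle \bv{A}\bv{x},\bv{B}\bv{y}\rangle,
\end{align*}
which tells us whether \emph{some} combination of the columns of $\bv{A}$ lines up with \emph{some} combination of the columns of $\bv{B}$.

We work in the sketching setting of Daliri, Freire, Li, and Musco \cite{DFLM}. Sketches $\mathcal{S}(\bv{A})$ and $\mathcal{S}(\bv{B})$ are built by processes that share a random seed and nothing else, so one sketch of $\bv{A}$ has to serve for any partner $\bv{B}$. From the two sketches we want a number $R$ such that, with probability at least $99/100$,
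\begin{align}\label{eq:goal}
\big|R-\|\bv{A}^T\bv{B}\|_2\big|\le\epsilon\|\bv{A}\|_2\|\bv{B}\|_2 .
\end{align}
Call a matrix \emph{$s$-sparse} if each row has at most $s$ non-zeros. Our question, which to our knowledge has not been considered before, is how small the sketch of an $s$-sparse matrix can be.

\subsection{Prior Work}
The best existing way to achieve \eqref{eq:goal} is to approximate the whole product with a linear sketch.

\begin{fact}[see \cite{Sarlos,CNW}]\label{fact:linear}
If $\bv{\Pi}$ is a scaled Gaussian matrix with $O(d/\epsilon^2)$ rows, then with probability $99/100$, $\|(\bv{\Pi}\bv{A})^T(\bv{\Pi}\bv{B})-\bv{A}^T\bv{B}\|_2\le\epsilon\|\bv{A}\|_2\|\bv{B}\|_2$.
\end{fact}

These sketches have size $O(d^2/\epsilon^2)$ regardless of sparsity. Linear sketches of dense matrices gain nothing from asking only for the norm: estimating the spectral norm of a single matrix with $d$ columns already takes $\Omega(d^2/\epsilon^2)$ linear measurements \cite{LW}. Other Schatten norms of a single matrix are treated in \cite{LNW,Yang}. Sparsity is known to help for such norms in multi-pass streams, when both the rows and the columns are sparse \cite{BKKS}. Our columns may be arbitrarily dense.

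\subsection{Sampling and the Spectral Norm}
Row sampling preserves sparsity, but the classical schemes for matrix products draw the rows of $\bv{A}$ and $\bv{B}$ from one common distribution \cite{DKM}. The versions with spectral norm guarantees compute that distribution from both matrices \cite{Magdon,CPH}, which our setting forbids. The work of \cite{DFLM}, following \cite{DFMSZ} for inner products, removes the need for a common distribution by \emph{coordinated sampling}. Each matrix is sampled by its own squared row norms, and a shared hash function makes the samples overlap. With $k$ rows, the error is $O(\|\bv{A}\|_F\|\bv{B}\|_F/\sqrt{k})$ in Frobenius norm.

To deduce \eqref{eq:goal} from this bound we would need $k\approx d^2/\epsilon^2$ rows, which is no better than Fact~\ref{fact:linear}. A sharper analysis of the matrix error cannot help, as a routine indexing argument shows (Appendix~\ref{app:sparse}).

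\begin{lemma}\label{lem:matrix}
Let $\epsilon\le1/4$ and $n\ge d^2/\epsilon^2$. Sketches that yield a matrix $\bv{W}$ with $\|\bv{W}-\bv{A}^T\bv{B}\|_2\le\epsilon\|\bv{A}\|_2\|\bv{B}\|_2$ with probability $99/100$ need $\Omega(d^2/\epsilon^2)$ bits, even if $\bv{A}$ and $\bv{B}$ are $1$-sparse.
\end{lemma}

\subsection{Our Results}
We show that the norm can be estimated well below this barrier. Upper bounds count words of $O(\log(nd/\epsilon))$ bits, plus one scale factor, and $\tilde O$ hides powers of $\log(d/\epsilon)$.

\begin{theorem}[Main Result]\label{thm:main}
For any $\epsilon\in(0,1/2]$, there is a sketching procedure that maps every $s$-sparse matrix in $\R^{n\times d}$ to a sketch of size $\tilde O(\sqrt{s}\,d^{3/2}/\epsilon^2)$, and an estimation procedure that achieves \eqref{eq:goal} from the sketches of any $\bv{A},\bv{B}\in\R^{n\times d}$. The size of each sketch depends only on the sparsity of its own matrix.
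\end{theorem}

Up to logarithms, this improves on Fact~\ref{fact:linear} by a factor of $\sqrt{d/s}$. All three exponents are optimal.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are absolute constants $\epsilon_0,d_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $d\ge d_0$, $1\le s\le d$, and $n\ge d^2/\epsilon^2$. Any method that achieves \eqref{eq:goal} for every $s$-sparse $\bv{A}$ and every $\bv{B}$ needs
\begin{align*}
\Omega\big(\sqrt{s}\,d^{3/2}/\epsilon^2\big)
\end{align*}
bits for $\mathcal{S}(\bv{A})$, even if the estimator is given $\bv{B}$ in full. For $s=1$, this holds even if both matrices are $1$-sparse and have orthonormal columns.
\end{theorem}

For Theorem~\ref{thm:main}, we build many independent unbiased estimates of $\bv{A}^T\bv{B}$, multiply them together, and take a trace. Unbiased estimation of traces of powers is a known technique \cite{LNW,KV}, and products of independent subsamples have been used to detect singular values in very sparsely observed matrices \cite{BCN}. Our contribution is a bound on the noise $\bv{N}$ of a \emph{coordinated} sample. Although $\|\bv{N}\|_2$ can be large, $\|\E[\bv{N}\otimes\bv{N}]\|_2$ is small for all inputs, and it stays small when most entries of the sampled rows are thrown away.

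For constant $s$, Theorem~\ref{thm:lower} follows from the hidden matching bound of \cite{GKKRW}. The factor $\sqrt{s}$ takes most of the work. It rests on a Gaussian analogue of the density-restoring step in lifting theorems \cite{GPW}, in which subspaces take the place of coordinates. When $s$ grows, our hard instance uses a dense $\bv{B}$. We do not know whether a promise that $\bv{B}$ is also $s$-sparse would improve the dependence on $s$.

\subsection{Example Application}
\paragraph{Table-to-table Dataset Search.} The regression sketches of \cite{DFLM} find tables that predict one query column. If the query is itself a table, a standard score is the top \emph{canonical correlation}
\begin{align*}
\cc(\bv{A},\bv{B})=\max_{\bv{A}\bv{x}\ne\bv{0},\ \bv{B}\bv{y}\neq\bv{0}}\ \frac{\langle\bv{A}\bv{x},\bv{B}\bv{y}\rangle}{\|\bv{A}\bv{x}\|_2\|\bv{B}\bv{y}\|_2}.
\end{align*}
Subspace embeddings estimate it to error $\epsilon$ with sketches of size about $d^2/\epsilon^2$ \cite{ABTZ}. We obtain the following, with no assumption on condition numbers.

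\begin{theorem}[Sketched Canonical Correlation]\label{thm:cca}
There is a procedure that builds separate sketches, each consisting of $\tilde O(d^{3/2}/\epsilon^2)$ rows of its matrix with their indices and weights, from which $\cc(\bv{A},\bv{B})$ can be estimated to additive error $\epsilon$ with probability $99/100$. For $n,d,\epsilon$ as in Theorem~\ref{thm:lower}, any sketch for this task needs $\Omega(d^{3/2}/\epsilon^2)$ bits, even if both matrices are $1$-sparse.
\end{theorem}

For $s$-sparse tables the size is $\tilde O(sd^{3/2}/\epsilon^2)$, which improves on linear sketching when $s\ll\sqrt d$.

\subsection{Notation and Preliminaries}
\noindent\textbf{Linear Algebra Notation.} We write $\bv{A}_i$ for the $i^\text{th}$ row of $\bv{A}$, viewed as a column vector, and $\sigma_j(\bv{A})$ for the $j^\text{th}$ largest singular value (zero if $j$ exceeds the rank). The Schatten norm is $\|\bv{A}\|_{S_p}=(\sum_j\sigma_j(\bv{A})^p)^{1/p}$, the Kronecker product is $\otimes$, and $\sym(\bv{H})=(\bv{H}+\bv{H}^T)/2$. A \emph{frame} is a matrix with orthonormal columns.

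\noindent\textbf{Other Notation.} A \emph{Gaussian} matrix has i.i.d.\ $N(0,1)$ entries, and $\gamma$ is its law, with the dimensions clear from context. An $N\times s$ Gaussian matrix with $s\le N$ has norm at most $3\sqrt N$ except with probability $e^{-N/2}$. See \cite{Vershynin} for this and for the standard facts on nets and concentration that we use. Mutual information $I$ and divergence $\KL$ are in nats. The letter $C$ denotes an absolute constant that may change between lines. As in \cite{DFLM}, hash functions are perfectly random and the seed is not counted in the sketch size.

\section{Spectral Norm Sketching with Thinned Threshold Sampling}\label{sec:upper}
Assume for now that $\|\bv{A}\|_2,\|\bv{B}\|_2\le1$, and let $\bv{M}=\bv{A}^T\bv{B}$. We start from Threshold Sampling \cite{DFLM}, which keeps row $i$ when a shared hash value $h(i)$ is at most $\tau\|\bv{A}_i\|_2^2$. Algorithm~\ref{alg:sketch} then \emph{thins} each kept row, by sampling entries in proportion to their magnitude as in \cite{AHK}. The thinning rate depends on $h(i)$. A row that barely passes the threshold keeps at most $\sqrt{s}$ entries on average, while a row with a tiny hash value is kept whole.

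\begin{algorithm}[ht]
\caption{Thinned Threshold Sampling}\label{alg:sketch}
\begin{algorithmic}[1]
\Require Matrix $\bv{A}$ with $\|\bv{A}\|_2\le1$, shared seed, threshold $\tau$.
\State Use the seed to select a uniformly random $h:\{1,\ldots,n\}\to(0,1]$.
\For{$i$ with $h(i)\le\tau\|\bv{A}_i\|_2^2$}
\State Store $i$ and $\|\bv{A}_i\|_2^2$.
\For{$j$ with $\bv{A}_{i,j}\ne0$}
\State Using a private coin, store $(j,\bv{A}_{i,j})$ with probability $\pi_{i,j}=\min\big(1,\tau\|\bv{A}_i\|_2|\bv{A}_{i,j}|/h(i)\big)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Unbiased Product Estimate}\label{alg:estimate}
\begin{algorithmic}[1]
\Require Outputs of Algorithm~\ref{alg:sketch} on $\bv{A}$ and $\bv{B}$, with the same seed and the same $\tau$.
\State For each stored row, let $\tilde{\bv{A}}_i$ equal $\bv{A}_{i,j}/\pi_{i,j}$ at the stored positions and $0$ elsewhere. Define $\tilde{\bv{B}}_i$ likewise.
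\State For each $i$ stored on both sides, let $p_i=\min\big(1,\ \tau\|\bv{A}_i\|_2^2,\ \tau\|\bv{B}_i\|_2^2,\ \tau\|\bv{A}_i\|_2\|\bv{B}_i\|_2/\sqrt d\big)$.
\State \Return $\bv{W}=\sum_{i:\,h(i)\le p_i}\tilde{\bv{A}}_i\tilde{\bv{B}}_i^T/p_i$.
\end{algorithmic}
\end{algorithm}

The last term in $p_i$ makes Algorithm~\ref{alg:estimate} ignore some rows that both sketches contain. Doing so avoids multiplying two rows that have both been heavily thinned. The key properties of the method are in the next lemma, which is proven in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
If $\bv{A}$ is $s$-sparse, Algorithm~\ref{alg:sketch} stores at most $\tau d$ rows and $\tau d\sqrt{s}\,(1+\ln s)$ entries in expectation. The output of Algorithm~\ref{alg:estimate} satisfies $\E[\bv{W}]=\bv{M}$, and $\bv{N}=\bv{W}-\bv{M}$ satisfies
\begin{align*}
\big\|\E[\bv{N}\otimes\bv{N}]\big\|_2\le6\sqrt d/\tau .
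\end{align*}
The claims about $\bv{W}$ also hold without thinning, i.e., if every $\pi_{i,j}$ is replaced by $1$.
\end{lemma}

So $\tau\approx\sqrt d$ makes the noise small in this weak sense. We show next that no stronger sense is needed. Fix a scale $\sigma\in[\epsilon,1]$ and set
\begin{align*}
t=\lceil\sigma\log_2(4d)/\epsilon\rceil,\qquad \tau=18000\,t\sqrt d/\sigma^2 .
\end{align*}
Let $\bv{W}_1,\ldots,\bv{W}_{2t}$ come from independent runs of the two algorithms, and define
\begin{align*}
F=\tr\big(\bv{W}_1\bv{W}_2^T\cdots\bv{W}_{2t-1}\bv{W}_{2t}^T\big),\qquad R_\sigma=|F|^{1/(2t)} .
\end{align*}

\begin{lemma}\label{lem:trace}
With probability at least $9/10$, the following holds. If $\|\bv{M}\|_2\ge\sigma/4$, then $\big|R_\sigma-\|\bv{M}\|_2\big|\le\frac{\epsilon}{2\sigma}\|\bv{M}\|_2$. If $\|\bv{M}\|_2<\sigma/4$, then $R_\sigma<\sigma/2$.
\end{lemma}

\begin{proof}
Let $\mu=\|\bv{M}\|_{S_{2t}}$ and $\nu=6\sqrt d/\tau=\sigma^2/(3000t)$. By independence, $\E[F]=\mu^{2t}$. Let $\bv{K}=\E[\bv{W}\otimes\bv{W}]=\bv{M}\otimes\bv{M}+\E[\bv{N}\otimes\bv{N}]$, which is a $d^2\times d^2$ matrix. Since $\tr(\bv{X})^2=\tr(\bv{X}\otimes\bv{X})$, independence and the triangle inequality give
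\begin{align}\label{eq:second}
\E[F^2]=\tr\big((\bv{K}\bv{K}^T)^t\big)=\|\bv{K}\|_{S_{2t}}^{2t}\le(\mu^2+d^{1/t}\nu)^{2t}\le(\mu^2+2\nu)^{2t}.
\end{align}
Note also that $(1+32\nu/\sigma^2)^{2t}\le e^{64/3000}\le 41/40$.

Suppose $\|\bv{M}\|_2\ge\sigma/4$. Then $\mu^2\ge\sigma^2/16$, so \eqref{eq:second} bounds the variance of $F$ by $\mu^{4t}/40$. By Chebyshev's inequality, $|F-\mu^{2t}|\le\mu^{2t}/2$ with probability $9/10$. In that event $\frac12\|\bv{M}\|_2^{2t}\le F\le2d\|\bv{M}\|_2^{2t}$, so $R_\sigma/\|\bv{M}\|_2$ lies between $2^{-\epsilon/(2\sigma)}$ and $2^{\epsilon/(2\sigma)}$. The claim follows because $|2^{\pm x}-1|\le x$ for $x\in[0,1]$.

Otherwise $\mu^2\le d^{1/t}\sigma^2/16$, and \eqref{eq:second} gives $\E[F^2]\le\frac{41}{40}d^2(\sigma/4)^{4t}$. By Markov's inequality, $|F|\le4d(\sigma/4)^{2t}$ with probability $9/10$, and then $R_\sigma\le\sqrt2\,\sigma/4$.
\end{proof}

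\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale each non-zero matrix to have norm $1/2$, record the scale, and round the entries toward zero to multiples of $\epsilon/\sqrt{nd}$. Rounding keeps the sparsity and moves the matrix by at most $\epsilon$ in norm. So, after adjusting $\epsilon$ by a constant, it suffices to get additive error $\epsilon$ when $\|\bv{A}\|_2,\|\bv{B}\|_2\le1$, every stored number fits in a word, and $\epsilon$ is a power of $1/2$.

For each $\sigma\in\{1,\frac12,\frac14,\ldots,\epsilon\}$, replace $R_\sigma$ by the median of $O(\log(1/\epsilon))$ independent copies. Then the conclusion of Lemma~\ref{lem:trace} holds at every scale with probability $199/200$. Return $R_\sigma$ for the largest $\sigma$ with $R_\sigma\ge\sigma/2$, or return $0$ if there is none.

Any scale $\sigma\le\|\bv{M}\|_2$ passes this test, since there $R_\sigma\ge\|\bv{M}\|_2/2$. So if no scale passes, $\|\bv{M}\|_2<\epsilon$ and the answer $0$ is accurate. If $\sigma$ is the largest scale that passes, then $\|\bv{M}\|_2\ge\sigma/4$. Also $\|\bv{M}\|_2\le2\sigma$, because either $\sigma=1$ or the scale $2\sigma$ failed. The error is therefore at most $\frac{\epsilon}{2\sigma}\cdot2\sigma=\epsilon$.

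One copy of $R_\sigma$ uses thresholds that sum to $2t\tau=O(\sqrt d\log^2(4d)/\epsilon^2)$, whatever $\sigma$ is. By Lemma~\ref{lem:noise}, the expected total size is
\begin{align*}
O\big(\sqrt{s}\,d^{3/2}\epsilon^{-2}\cdot\log(2s)\log^2(4d)\log^2(1/\epsilon)\big).
\end{align*}
To get a worst-case bound, discard a sketch that exceeds $1000$ times this amount. This adds at most $2/1000$ to the failure probability.
\end{proof}

\section{Sketched Canonical Correlation}
The score $\cc(\bv{A},\bv{B})$ is the norm of the product of orthonormal bases for the two column spans. Such bases are usually dense. As in the regression sketch of \cite{DFLM}, we therefore sample a basis implicitly, and store raw rows together with a spectral sparsifier.

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
By \cite{BSS}, there are $O(d/\epsilon^2)$ reweighted rows of $\bv{A}$ whose Gram matrix $\bv{G}$ satisfies $\bv{A}^T\bv{A}\preceq\bv{G}\preceq(1+\epsilon)\bv{A}^T\bv{A}$. Store them, and let $\bar{\bv{A}}=\bv{A}(\bv{G}^{+})^{1/2}$, where $\bv{G}^+$ is the pseudoinverse. Then $\bar{\bv{A}}$ has the same column span as $\bv{A}$, and its non-zero singular values lie in $[(1+\epsilon)^{-1/2},1]$. With $\bar{\bv{B}}$ defined in the same way,
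\begin{align*}
\cc(\bv{A},\bv{B})/(1+\epsilon)\le\|\bar{\bv{A}}^T\bar{\bv{B}}\|_2\le\cc(\bv{A},\bv{B}).
\end{align*}
Run the method of Section~\ref{sec:upper} on $\bar{\bv{A}}$ and $\bar{\bv{B}}$ without rounding or thinning. When row $i$ is kept, store $\bv{A}_i$, from which the estimator recovers $\bar{\bv{A}}_i=(\bv{G}^+)^{1/2}\bv{A}_i$. A run with threshold $\tau$ keeps at most $\tau d$ rows in expectation, so $\tilde O(d^{3/2}/\epsilon^2)$ rows are stored in all. The error is at most $2\epsilon$, and we rescale $\epsilon$. The lower bound is the case $s=1$ of Theorem~\ref{thm:lower}, since $\cc(\bv{A},\bv{B})=\|\bv{A}^T\bv{B}\|_2$ for frames.
\end{proof}

\section{Lower Bound}\label{sec:lower}
The case $s=1$ of Theorem~\ref{thm:lower} is proven in Appendix~\ref{app:sparse}. For large $s$, we reduce from the following game. Let $s=Kr\le N$, where $K$ is a large integer constant, and let $\eta>0$ be a small constant. Draw independently:
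\begin{itemize}
\item Gaussian matrices $\bv{X}\in\R^{N\times s}$, $\bv{G}_1\in\R^{N\times N}$, and $\bv{G}_2\in\R^{s\times s}$;
\item a uniform frame $\bv{U}\in\R^{s\times r}$, a uniform unit vector $\bv{x}\in\R^r$, and a uniform bit $z$.
\end{itemize}
Put $\bv{Y}=\bv{X}\bv{U}$ and $\bv{w}=\bv{U}\bv{x}$. Alice sees $\bv{X}$ and sends a message $\msg$, computed from $\bv{X}$ and independent randomness. Bob must guess $z$ from $\msg$ and the matrices
\begin{align*}
\bv{H}=\bv{G}_1+\sqrt{\eta/N}\;\bv{Y}\bv{Y}^T,\qquad \bv{J}=\bv{G}_2+10z\sqrt r\;\bv{w}\bv{w}^T .
\end{align*}
The spike in $\bv{J}$ is too weak to be seen in $\R^s$, but it stands out inside the span of $\bv{U}$. That span can be approximately read from $\bv{X}^T\bv{H}\bv{X}$, and a sample of about $\sqrt{Nr}$ rows of $\bv{X}$ would be enough to do so. We prove that no message is substantially cheaper.

\begin{theorem}\label{thm:game}
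There are absolute constants $K\ge100$, $\eta\le1/1280$, $c>0$, and $r_0$ such that, if $r\ge r_0$, $N\ge Kr$, and $I(\bv{X};\msg)\le c\,r^{3/2}\sqrt N$, then Bob is correct with probability at most $2/3$.
\end{theorem}

The difficulty is that Alice may spend her entire message on a few combinations of her columns, which defeats a direct second moment argument. We handle this by revealing those combinations to Bob, and showing that he learns little about the rest of $\bv{U}$. The following lemmas are proven in Appendices~\ref{app:frame} and~\ref{app:spike}. Let $L=I(\bv{X};\msg)$.

\begin{lemma}\label{lem:frame}
Let $\eta\le1/1280$ and $K\ge36$. There is a function $T$ of $(\msg,\bv{X},\bv{U},\bv{G}_1)$ such that:
\begin{enumerate}
\item $(\msg,\bv{H})$ can be computed from $T$, except with probability $e^{-N/2}$.
\item $T$ includes a frame $\bv{V}^*\in\R^{r\times k}$ and the product $\bv{U}\bv{V}^*$, where $\E[k]\le2(L+1)/\sqrt{Nr}$.
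\item Let $D_{\bv{U}}$ be the divergence of the law of $\bv{U}$ given $T$ from the uniform law on frames with the revealed value of $\bv{U}\bv{V}^*$. Then $\E[D_{\bv{U}}]\le C(\eta r^2+r\,\E[k]+1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:vector}
Let $D_{\bv{w}}$ be the divergence of the law of $\bv{w}$ given $T$ from the uniform law on the unit sphere of $\R^s$. If $r\ge8$ and $k\le r/4$, then $D_{\bv{w}}\le sk/r+2D_{\bv{U}}/r$.
\end{lemma}

\begin{lemma}\label{lem:spike}
There are absolute constants $K_0$ and $\delta>0$ such that, if $K\ge K_0$ and $\E[\min(s,D_{\bv{w}})]\le\delta s$, then $z$ cannot be guessed from $(T,\bv{J})$ with probability greater than $0.6$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Fix an integer $K\ge\max(K_0,100)$. Since $\Pr[k>r/4]\le4\E[k]/r$, Lemmas~\ref{lem:frame} and~\ref{lem:vector} give
\begin{align*}
\E[\min(s,D_{\bv{w}})]\le\frac{5s\,\E[k]}{r}+\frac{2\E[D_{\bv{U}}]}{r}\le Cs\Big(\eta+\frac{L+1}{r^{3/2}\sqrt N}+\frac1r\Big).
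\end{align*}
This is at most $\delta s$ once $\eta$ and $c$ are small and $r_0$ is large. By Lemma~\ref{lem:spike}, Bob is correct with probability at most $0.6+e^{-N/2}\le2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lfloor d/2\rfloor$. If $s$ is bounded by a constant, the case $s=1$ suffices. Otherwise, after decreasing $s$ by at most a constant factor, we may assume that $s=Kr$ with $r$ at least a large constant, and that $s/N$ is at most a small constant.

\paragraph{One Block.} Alice and Bob form the matrices
\begin{align*}
\bv{A}_{\bv{X}}=\begin{bmatrix}\bv{X}/\sqrt N\\ \bv{I}_s\end{bmatrix},\qquad
\bv{B}_0=\begin{bmatrix}\bv{I}_N+\frac{1}{4\sqrt N}\sym(\bv{H})&\bv{0}\\ \bv{0}&\bv{I}_s+\frac{\beta}{\sqrt s}\sym(\bv{J})\end{bmatrix}^{1/2},
\end{align*}
where $\alpha=\sqrt\eta/4$ and $\beta=\alpha/(21\sqrt K)$. Alice uses the zero matrix instead if $\|\bv{X}\|_2>3\sqrt N$, and Bob does so if $\|\bv{H}\|_2>4\sqrt N$ or $\|\bv{J}\|_2>4\sqrt s$. Thus $\|\bv{A}_{\bv{X}}\|_2\le\sqrt{10}$ and $\|\bv{B}_0\|_2\le\sqrt2$ always. With probability $99/100$, all of the following standard bounds hold:
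\begin{gather*}
\|\bv{X}\|_2,\|\bv{G}_1\|_2\le3\sqrt N,\qquad\|\bv{G}_2\|_2\le3\sqrt s,\qquad\|\bv{U}^T\bv{G}_2\bv{U}\|_2\le3\sqrt r,\\
\|\bv{X}^T\bv{X}/N-\bv{I}\|_2\le C\sqrt{s/N},\qquad\|\bv{X}^T\bv{G}_1\bv{X}\|_2\le27N\sqrt s .
\end{gather*}
In that event neither player uses the zero matrix, and
\begin{align*}
\bv{A}_{\bv{X}}^T\bv{B}_0\bv{B}_0^T\bv{A}_{\bv{X}}=2\bv{I}+\bv{Z}+\bv{E},\qquad\bv{Z}=\alpha\bv{U}\bv{U}^T+\tfrac{\beta}{\sqrt s}\sym(\bv{J}),\qquad\|\bv{E}\|_2\le C\sqrt{s/N}\le\tfrac{\beta}{\sqrt K}.
\end{align*}
If $z=1$, then $\bv{w}^T\bv{Z}\bv{w}\ge\alpha+7\beta/\sqrt K$. If $z=0$, then any unit vector $\bv{v}$, at distance $u$ from the span of $\bv{U}$, satisfies
\begin{align*}
\bv{v}^T\bv{Z}\bv{v}\le\alpha(1-u^2)+\beta\Big(\frac{3}{\sqrt K}+9u\Big)\le\alpha+\frac{3\beta}{\sqrt K}+\frac{81\beta^2}{4\alpha}\le\alpha+\frac{4\beta}{\sqrt K}.
\end{align*}
So $\|\bv{A}_{\bv{X}}^T\bv{B}_0\|_2^2$ is at least $2+\alpha+6\beta/\sqrt K$ in the first case and at most $2+\alpha+5\beta/\sqrt K$ in the second. The square roots of these two numbers differ by an absolute constant $\Delta>0$.

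\paragraph{Many Blocks.} Let $q=\lfloor(\Delta/(10\epsilon))^2\rfloor$. Form $\bv{A}$ by stacking $q$ block diagonal matrices, each with $\lfloor d/s\rfloor$ independent copies of $\bv{A}_{\bv{X}}$ on its diagonal, and padding with zeros. Then $\bv{A}$ is $s$-sparse and $\|\bv{A}\|_2\le\sqrt{10q}$. If $\mathcal{S}(\bv{A})$ has $\ell$ bits, then by independence of the blocks, some block $\bv{X}$ satisfies
\begin{align*}
I\big(\bv{X};\mathcal{S}(\bv{A}),\text{seed}\big)\le\frac{\ell}{q\lfloor d/s\rfloor}.
\end{align*}
To play the game, Alice puts her input in this block, samples the other blocks, and sends the sketch and the seed. Bob lets $\bv{B}$ equal $\bv{B}_0$ on the rows of this block and zero elsewhere, which takes $N+s\le d$ columns. Now $\|\bv{A}^T\bv{B}\|_2=\|\bv{A}_{\bv{X}}^T\bv{B}_0\|_2$, and the error allowed by \eqref{eq:goal} is at most $\epsilon\sqrt{20q}<\Delta/2$. So Bob finds $z$ with probability at least $0.98$. By Theorem~\ref{thm:game},
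\begin{align*}
\ell\ge q\lfloor d/s\rfloor\cdot c\,r^{3/2}\sqrt N=\Omega\big(\sqrt s\,d^{3/2}/\epsilon^2\big).
\end{align*}
This is the claimed bound.
\end{proof}

\appendix
\section{Supporting Proofs}

\subsection{The Noise of a Coordinated Sample}\label{app:noise}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $a_i=\|\bv{A}_i\|_2$ and $b_i=\|\bv{B}_i\|_2$, so that $\sum_ia_i^2\le d$ and $\sum_ib_i^2\le d$. Row $i$ is stored with probability at most $\tau a_i^2$, which gives the row count. A non-zero entry with $x=|\bv{A}_{i,j}|/a_i$ is stored with probability at most
\begin{align*}
\int_0^{\tau a_i^2}\min(1,\tau a_i^2x/u)\,du=\tau a_i^2\,x(1-\ln x).
\end{align*}
The function $x(1-\ln x)$ is concave and increasing on $[0,1]$. A row has at most $s$ non-zero values of $x$, and they sum to at most $\sqrt s$. So by Jensen's inequality, row $i$ contributes at most $\tau a_i^2\sqrt s(1+\ln s)$ entries in expectation.

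Define $p_i$ for every $i$ by the formula in Algorithm~\ref{alg:estimate}. Rows with $a_ib_i=0$ contribute to neither $\bv{W}$ nor $\bv{M}$, and we ignore them. If $h(i)\le p_i$, then row $i$ is stored on both sides. Given such a value of $h(i)$, the vectors $\tilde{\bv{A}}_i$ and $\tilde{\bv{B}}_i$ are independent with means $\bv{A}_i$ and $\bv{B}_i$. Hence $\E[\bv{W}]=\bv{M}$. Moreover, the entries of $\tilde{\bv{A}}_i$ are then independent, and a non-zero entry has variance $\bv{A}_{i,j}^2(1/\pi_{i,j}-1)\le p_i|\bv{A}_{i,j}|/(\tau a_i)$.

The norm $\|\E[\bv{N}\otimes\bv{N}]\|_2$ is the maximum of $\E[\tr(\bv{Y}^T\bv{N}\bv{Z}\bv{N}^T)]$ over $\|\bv{Y}\|_F=\|\bv{Z}\|_F=1$. Use the SVD to write $\bv{Y}=\bv{Y}_{(1)}\bv{Y}_{(2)}^T$ with $\|\bv{Y}_{(l)}\bv{Y}_{(l)}^T\|_F=1$ for $l=1,2$, and do the same for $\bv{Z}$. The trace is the inner product of the two matrices $\bv{Y}_{(l)}^T\bv{N}\bv{Z}_{(l)}$. So by Cauchy--Schwarz, it suffices to bound $\E\|\bv{Y}^{1/2}\bv{N}\bv{Z}^{1/2}\|_F^2$ for \emph{positive semidefinite} $\bv{Y},\bv{Z}$ of unit Frobenius norm.

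Let $y_i=\bv{A}_i^T\bv{Y}\bv{A}_i$ and $y_i'=\sum_j|\bv{A}_{i,j}|\bv{Y}_{j,j}$, and define $z_i,z_i'$ from $\bv{B}$ and $\bv{Z}$ in the same way. These numbers are non-negative. Since $\bv{A}^T\bv{A}\preceq\bv{I}$,
\begin{align}\label{eq:four}
y_i\le a_i^2,\qquad y_i'\le a_i,\qquad\sum_iy_i\le\tr(\bv{Y})\le\sqrt d,\qquad\sum_i\frac{y_i^2}{a_i^2}\le\sum_i\|\bv{Y}\bv{A}_i\|_2^2\le1,
\end{align}
and likewise for $z_i,z_i'$. Different rows are independent, so their variances add:
\begin{align*}
\E\|\bv{Y}^{1/2}\bv{N}\bv{Z}^{1/2}\|_F^2
&\le\sum_i\Big[\frac1{p_i}\Big(y_i+\frac{p_iy_i'}{\tau a_i}\Big)\Big(z_i+\frac{p_iz_i'}{\tau b_i}\Big)-y_iz_i\Big]\\
&\le\frac1\tau\sum_i\Big[\frac{y_iz_i}{a_i^2}+\frac{y_iz_i}{b_i^2}+\frac{\sqrt d\,y_iz_i}{a_ib_i}+\frac{y_i'z_i}{a_i}+\frac{y_iz_i'}{b_i}+\frac{y_i'z_i'}{\sqrt d}\Big].
\end{align*}
The first three terms bound $(1/p_i-1)y_iz_i$, and the last uses $p_i\le\tau a_ib_i/\sqrt d$. By \eqref{eq:four}, each of the six terms sums to at most $\sqrt d$, using Cauchy--Schwarz for the third and the sixth.
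\end{proof}

\subsection{Hiding the Frame}\label{app:frame}
We use two standard Gaussian facts. First, the law $\gamma$ shifted by $\bv{S}$ has density $e_{\bv{S}}(\bv{G})=\exp(\langle\bv{S},\bv{G}\rangle-\|\bv{S}\|_F^2/2)$ with respect to $\gamma$, and
\begin{align}\label{eq:shift}
\int e_{\bv{S}}\,e_{\bv{S}'}\,d\gamma=\exp(\langle\bv{S},\bv{S}'\rangle).
\end{align}
The second is the two-function form of Gaussian hypercontractivity.

\begin{fact}[{see \cite[Chapter 11]{ODonnell}}]\label{fact:hyper}
Let $\bv{y},\bv{y}'$ be $\rho$-correlated standard Gaussian vectors, with $\rho\in[0,1]$. If $f,f'\ge0$ have $\gamma$-integral at most $1$, then $\E\big[(f(\bv{y})f'(\bv{y}'))^{1/(1+\rho)}\big]\le1$.
\end{fact}

\paragraph{Chains.} For each non-zero subspace $E\subseteq\R^r$, fix a $\frac14$-net $\mathcal{N}(E)$ of its unit sphere with at most $9^r$ points. A \emph{chain} is a frame $\bv{V}=[\bv{v}_1,\ldots,\bv{v}_k]$, with $0\le k\le r$, in which each $\bv{v}_j$ belongs to $\mathcal{N}(\{\bv{v}_1,\ldots,\bv{v}_{j-1}\}^\perp)$. Write $|\bv{V}|=k$. There are at most $9^{rk}$ chains of length $k$. So there is a probability distribution $\omega$ on chains with $\omega(\bv{V})\ge e^{-3r|\bv{V}|-1}$.

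All densities below are with respect to $\gamma$. Let $g$ be the density of $\bv{Y}$ given $(\msg,\bv{U})$. Since $\bv{Y}$ is Gaussian given $\bv{U}$, and $\bv{U}$ is independent of $(\bv{X},\msg)$, we have $\E[\ln g(\bv{Y})]=I(\bv{Y};\msg\mid\bv{U})\le L$. For a fixed chain $\bv{V}$, let $g_{\bv{V}}$ be the density of $\bv{Y}\bv{V}$ given $(\msg,\bv{U})$, obtained by integrating $g$ over the other directions. For the empty chain it equals $1$. Because $\bv{Y}\bv{V}=\bv{X}(\bv{U}\bv{V})$, the law with density $g_{\bv{V}}$ depends on $\bv{U}$ only through $\bv{U}\bv{V}$.

Set $\lambda=\sqrt{Nr}$. Let $\bv{V}^*$ be the chain that maximizes
\begin{align*}
g_{\bv{V}}(\bv{Y}\bv{V})\,e^{-\lambda|\bv{V}|},
\end{align*}
with ties broken in a fixed order, and let $k=|\bv{V}^*|$. Informally, $\bv{V}^*$ collects the directions on which Alice has spent more than $\lambda$ nats each.

Now fix values of $\msg$ and $\bv{U}$, a chain $\bv{V}$, and a value $\bv{Y}_0$ with $0<g_{\bv{V}}(\bv{Y}_0)<\infty$. Let $\mu$ be the law of $\bv{Y}$ given $(\msg,\bv{U})$ and $\bv{Y}\bv{V}=\bv{Y}_0$, restricted \emph{without renormalizing} to the event $\bv{V}^*=\bv{V}$. Write $\bv{Y}_\perp=\bv{Y}(\bv{I}-\bv{V}\bv{V}^T)$, and let $\bar\mu$ be the further restriction of $\mu$ to $\|\bv{Y}_\perp\|_2\le3\sqrt N$.

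\begin{lemma}\label{lem:overlap}
For every such choice,
\begin{align*}
\iint\exp\Big(\frac{\|\bv{Y}_\perp^T\bv{Y}'_\perp\|_F^2}{1280N}\Big)\,d\bar\mu(\bv{Y})\,d\bar\mu(\bv{Y}')\le e^{27r^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $t=r-|\bv{V}|$, which we may assume is positive, and let $\bv{O}=\bv{Y}_\perp^T\bv{Y}'_\perp$. A \emph{test} consists of two chains $[\bv{V},\bv{v}_1,\ldots,\bv{v}_t]$ and $[\bv{V},\bv{v}'_1,\ldots,\bv{v}'_t]$, and integers $\sqrt N/2\ge m_1\ge\cdots\ge m_t\ge0$. Given a test, put $\rho_j=m_j/\sqrt N$, $\bv{y}_j=\bv{Y}\bv{v}_j$, $\bv{y}_j'=\bv{Y}'\bv{v}_j'$, and
\begin{align*}
\Psi=\sum_{j=1}^t\rho_j\langle\bv{y}_j,\bv{y}'_j\rangle-19\|m\|_2^2 .
\end{align*}
We first show that every test satisfies
\begin{align}\label{eq:test}
\iint e^{\Psi}\,d\bar\mu\,d\bar\mu\le e^{r^2}.
\end{align}

Let $\Phi_j=g_{[\bv{V},\bv{v}_1,\ldots,\bv{v}_j]}/g_{\bv{V}}$ be the conditional density of $(\bv{y}_1,\ldots,\bv{y}_j)$ given $\bv{Y}\bv{V}=\bv{Y}_0$. Let $f_j=\Phi_j/\Phi_{j-1}$, where $\Phi_0=1$ and $0/0=0$. On the event $\bv{V}^*=\bv{V}$, maximality gives $\Phi_j\le e^{\lambda j}$ for all $j$. The numbers $\theta_j=\rho_j/(1+\rho_j)$ are non-increasing, and we set $\theta_{t+1}=0$. So on this event,
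\begin{align*}
\Phi_t=\prod_jf_j^{1/(1+\rho_j)}\prod_j\Phi_j^{\theta_j-\theta_{j+1}}\le e^{\lambda\sum_j\rho_j}\prod_jf_j^{1/(1+\rho_j)} .
\end{align*}
The right side therefore bounds the density of $(\bv{y}_1,\ldots,\bv{y}_t)$ under $\bar\mu$. The same holds for the primed variables, with functions $f_j'$.

For $\rho\le1/2$, the density of a $\rho$-correlated pair in $\R^N$ is
\begin{align*}
(1-\rho^2)^{-N/2}\exp\Big(\frac{2\rho\langle\bv{y},\bv{y}'\rangle-\rho^2(\|\bv{y}\|_2^2+\|\bv{y}'\|_2^2)}{2(1-\rho^2)}\Big),
\end{align*}
which is at least $\exp(\rho\langle\bv{y},\bv{y}'\rangle-18N\rho^2)$ when $\|\bv{y}\|_2,\|\bv{y}'\|_2\le3\sqrt N$. These norm bounds hold under $\bar\mu$. Hence
\begin{align*}
\iint e^{\Psi}\,d\bar\mu\,d\bar\mu\le\exp\Big(2\lambda\sum_j\rho_j-\|m\|_2^2\Big)\cdot\E\Big[\prod_j(f_jf_j')^{1/(1+\rho_j)}\Big],
\end{align*}
where the expectation is over independent Gaussian pairs $(\bv{y}_j,\bv{y}_j')$ with correlations $\rho_j$. With the earlier pairs fixed, $f_j$ and $f_j'$ have integral at most $1$ in $\bv{y}_j$ and $\bv{y}_j'$. Applying Fact~\ref{fact:hyper} for $j=t,\ldots,1$ shows that the expectation is at most $1$. Finally, $2\lambda\sum_j\rho_j\le2r\|m\|_2\le\|m\|_2^2+r^2$, which proves \eqref{eq:test}.

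Next we find a good test for any given pair with $\|\bv{Y}_\perp\|_2,\|\bv{Y}'_\perp\|_2\le3\sqrt N$. Choose the vectors greedily. At step $j$, let $E$ and $E'$ be the orthogonal complements of the two chains built so far. Since $\bv{V}^T\bv{O}=\bv{0}$ and $\bv{O}\bv{V}=\bv{0}$, projecting $\bv{O}$ onto $E$ on the left and onto $E'$ on the right changes it by a matrix of rank at most $2(j-1)$. The result thus has norm at least $\sigma_{2j-1}(\bv{O})$. So there are $\bv{v}_j\in\mathcal{N}(E)$ and $\bv{v}_j'\in\mathcal{N}(E')$ with
\begin{align*}
\langle\bv{y}_j,\bv{y}_j'\rangle=\bv{v}_j^T\bv{O}\bv{v}_j'\ge\sigma_{2j-1}(\bv{O})/2 .
\end{align*}
Take $m_j=\lfloor\sigma_{2j-1}(\bv{O})/(80\sqrt N)\rfloor$, which is allowed because $\|\bv{O}\|_2\le9N$. Then $\rho_j\langle\bv{y}_j,\bv{y}_j'\rangle\ge40m_j^2$, so $\Psi\ge21\|m\|_2^2$. On the other hand,
\begin{align*}
\|\bv{O}\|_F^2\le2\sum_j\sigma_{2j-1}(\bv{O})^2\le25600N(\|m\|_2^2+r).
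\end{align*}
It follows that
\begin{align*}
\exp\Big(\frac{\|\bv{O}\|_F^2}{1280N}\Big)\le e^{20r}\sum_{\text{tests}}e^{-\|m\|_2^2}\,e^{\Psi}.
\end{align*}
There are at most $9^{2r^2}$ pairs of chains, and $\sum_me^{-\|m\|_2^2}\le2^r$. By \eqref{eq:test}, the integral is at most $e^{20r}9^{2r^2}2^re^{r^2}\le e^{27r^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Define $\bv{Y}_\perp$ using $\bv{V}^*$. Let $\bv{S}(\bv{Y})=\sqrt{\eta/N}\,\bv{Y}_\perp\bv{Y}_\perp^T$ if $\|\bv{Y}_\perp\|_2\le3\sqrt N$, and let $\bv{S}(\bv{Y})=\bv{0}$ otherwise. Set
\begin{align*}
\bv{H}'=\bv{G}_1+\bv{S}(\bv{Y}),\qquad T=(\msg,\ \bv{V}^*,\ \bv{U}\bv{V}^*,\ \bv{Y}\bv{V}^*,\ \bv{H}').
\end{align*}
When $\|\bv{X}\|_2\le3\sqrt N$, we have $\bv{H}=\bv{H}'+\sqrt{\eta/N}(\bv{Y}\bv{V}^*)(\bv{Y}\bv{V}^*)^T$. This proves the first claim.

For the second claim, note that $\E[g_{\bv{V}}(\bv{Y}\bv{V})/g(\bv{Y})]\le1$ for each fixed chain. Summing with weights $\omega$ gives $\E[\omega(\bv{V}^*)g_{\bv{V}^*}(\bv{Y}\bv{V}^*)/g(\bv{Y})]\le1$. Comparing $\bv{V}^*$ with the empty chain, and then using Jensen's inequality,
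\begin{align*}
\lambda\,\E[k]\le\E[\ln g_{\bv{V}^*}(\bv{Y}\bv{V}^*)]\le\E[\ln g(\bv{Y})]+\E[\ln(1/\omega(\bv{V}^*))]\le L+3r\,\E[k]+1 .
\end{align*}
Since $N\ge36r$, we have $\lambda\ge6r$, and so $\E[k]\le2(L+1)/\lambda$.

For the third claim, let $\mathbb{P}$ be the joint law of $(\msg,\bv{U},\bv{V}^*,\bv{Y}\bv{V}^*,\bv{H}')$. Given $(\msg,\bv{U})$, its density at $(\bv{V},\bv{Y}_0,\bv{H}')$, using counting measure on chains, is
\begin{align*}
g_{\bv{V}}(\bv{Y}_0)\,\phi(\bv{H}'),\qquad\text{where }\phi=\int e_{\bv{S}(\bv{Y})}\,d\mu(\bv{Y}).
\end{align*}
Here $\mu$, and hence $\phi$, depends on $(\msg,\bv{U},\bv{V},\bv{Y}_0)$. In the expansion of $\int\phi^2\,d\gamma$ by \eqref{eq:shift}, pairs in which either shift was set to zero contribute at most $1$. As $\bar\mu$ has mass at most $1$, H\"older's inequality and Lemma~\ref{lem:overlap} give
\begin{align}\label{eq:phi}
\int\phi^2\,d\gamma\le1+\iint\exp\Big(\frac\eta N\|\bv{Y}_\perp^T\bv{Y}'_\perp\|_F^2\Big)d\bar\mu\,d\bar\mu\le1+\big(e^{27r^2}\big)^{1280\eta}\le2e^{C\eta r^2}.
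\end{align}
Let $\mathbb{Q}$ be the law with the same marginal on $(\msg,\bv{U})$, but with conditional density $\omega(\bv{V})g_{\bv{V}}(\bv{Y}_0)$. This conditional law involves $\bv{U}$ only through $\bv{U}\bv{V}$. So under $\mathbb{Q}$, and given $T$, the frame $\bv{U}$ is uniform subject to the revealed product. By the chain rule and Jensen's inequality,
\begin{align*}
\E[D_{\bv{U}}]\le\KL(\mathbb{P}\,\|\,\mathbb{Q})=\E_{\mathbb{P}}\Big[\ln\frac{\phi(\bv{H}')}{\omega(\bv{V}^*)}\Big]\le\ln\E_{\mathbb{P}}\big[\omega(\bv{V}^*)\phi(\bv{H}')\big]+2\,\E\Big[\ln\frac1{\omega(\bv{V}^*)}\Big].
\end{align*}
Finally, $\E_{\mathbb{P}}[\omega(\bv{V}^*)\phi(\bv{H}')]=\E_{\mathbb{Q}}[\phi(\bv{H}')^2]$, which is bounded by \eqref{eq:phi}. Thus $\E[D_{\bv{U}}]\le C\eta r^2+6r\,\E[k]+3$.
\end{proof}

\subsection{Hiding the Spike}\label{app:spike}
\begin{proof}[Proof of Lemma~\ref{lem:vector}]
Condition on $T$, and let $E\subseteq\R^s$ be the orthogonal complement of the columns of $\bv{U}\bv{V}^*$. Complete $\bv{V}^*$ to an orthogonal matrix $[\bv{V}^*,\bv{V}']$, and let $\bv{U}'=\bv{U}\bv{V}'$. Then $\bv{U}'$ is a frame in $E$, and its divergence from the uniform law is $D_{\bv{U}}$.

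Describe a unit vector in $\R^s$ by its coordinates $\xi\in\R^k$ along $\bv{U}\bv{V}^*$ and by the direction of its component in $E$. For a uniform unit vector these two are independent, and the direction is uniform. For $\bv{w}$ they are also independent: $\xi=(\bv{V}^*)^T\bv{x}$, and the direction is $\bv{w}'=\bv{U}'\bv{x}'$ for an independent uniform unit vector $\bv{x}'\in\R^{r-k}$. So $D_{\bv{w}}$ is the sum of two divergences.

The two densities of $\xi$ on the unit ball are $c_r(1-\|\xi\|_2^2)^{(r-k-2)/2}$ and $c_s(1-\|\xi\|_2^2)^{(s-k-2)/2}$, where $c_r\le c_s$. So the first divergence is at most
\begin{align*}
\frac s2\,\E\big[-\ln(1-\|\xi\|_2^2)\big]\le\frac s2\,\E\Big[\frac{\|\xi\|_2^2}{1-\|\xi\|_2^2}\Big]=\frac s2\cdot\frac k{r-k-2}\le\frac{sk}r .
\end{align*}
For the second, let $\bv{R}=\bv{Q}(\bv{G}^T\bv{G})^{1/2}$, where $\bv{G}$ is an $(s-k)\times(r-k)$ Gaussian matrix and $\bv{Q}$ is a uniform orthogonal matrix, both independent of everything else. If $\bv{U}'$ were uniform, the polar decomposition would make the $r-k$ columns of $\bv{U}'\bv{R}$ independent standard Gaussians in $E$. By data processing, the true law of $\bv{U}'\bv{R}$ has divergence at most $D_{\bv{U}}$ from this product law. Divergence from a product law is at least the sum of the divergences of the marginals. The direction of each column is distributed as $\bv{w}'$, so the second divergence is at most $D_{\bv{U}}/(r-k)\le2D_{\bv{U}}/r$.
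\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
We use a truncated second moment argument, as is common for spiked models \cite{PWBM}. Given $T$, call a fixed unit vector $\bv{v}\in\R^s$ \emph{heavy} if
\begin{align*}
\Pr\big[\|\bv{U}^T\bv{v}\|_2>0.01\ \big|\ T\big]>e^{-200r},
\end{align*}
and \emph{light} otherwise. For a fixed frame $\bv{U}$ and a uniform $\bv{v}$, the function $\|\bv{U}^T\bv{v}\|_2$ is $1$-Lipschitz with mean at most $K^{-1/2}$. So if $K\ge40000$, it exceeds $0.01$ with probability at most $e^{-2\kappa s}$, for an absolute constant $\kappa\in(0,1)$. Take $K_0=\max(40000,200/\kappa)$ and $\delta=\kappa/200$. By Markov's inequality, the heavy vectors have uniform measure at most $e^{200r-2\kappa s}\le e^{-\kappa s}$. By data processing, $\Pr[\bv{w}\text{ is heavy}\mid T]\le(D_{\bv{w}}+1)/(\kappa s)$. This probability is also at most $1$, so
\begin{align*}
\Pr[\bv{w}\text{ is heavy}]\le\frac{\E[\min(s,D_{\bv{w}})]+1}{\kappa s}\le0.01 .
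\end{align*}

The vector $\bv{x}$ is independent of $(T,\bv{U})$, and the even moments of $\sqrt r\,\bv{x}_1$ are at most those of a standard Gaussian. Splitting on whether $\|\bv{U}^T\bv{v}\|_2>0.01$, we find that every light $\bv{v}$ satisfies
\begin{align}\label{eq:light}
\E\big[\exp(100r\langle\bv{v},\bv{w}\rangle^2)\ \big|\ T\big]\le e^{100r}e^{-200r}+(1-0.02)^{-1/2}\le1.02 .
\end{align}
Let $\E_0$ denote expectation over $(T,\bv{J})$ when $z=0$. The likelihood ratio $\Lambda$ of the case $z=1$ is the average of $e_{10\sqrt r\bv{w}\bv{w}^T}(\bv{J})$ over the law of $\bv{w}$ given $T$. Let $\Lambda'\le\Lambda$ be the contribution of the light vectors. Then $\E_0[\Lambda']\ge0.99$, and \eqref{eq:shift} and \eqref{eq:light} give $\E_0[\Lambda'^2]\le1.02$. The total variation distance between the two cases is therefore
\begin{align*}
\E_0[\max(0,1-\Lambda)]\le\E_0|1-\Lambda'|\le\sqrt{1-1.98+1.02}=0.2,
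\end{align*}
and no guess is correct with probability greater than $0.6$.
\end{proof}

\section{Lower Bounds with One Non-zero per Row}\label{app:sparse}
\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let $q=\lfloor1/(16\epsilon^2)\rfloor$. Give each column of $\bv{A}$ its own $q$ groups of $d$ rows, and fill them with independent uniform values $\pm1/\sqrt{qd}$. Let $\bv{B}$ be the identity on one group and zero elsewhere. Both matrices are $1$-sparse frames, and one row of $\bv{A}^T\bv{B}$ lists the entries of that group. If $\|\bv{W}-\bv{A}^T\bv{B}\|_2\le\epsilon$, then this row of $\bv{W}$ has at most $\epsilon^2qd\le d/16$ wrong signs. Trying every group, we recover more than $90\%$ of the $qd^2$ signs from $\mathcal{S}(\bv{A})$ in expectation. By Fano's inequality, the sketch has $\Omega(qd^2)$ bits.
\end{proof}

For the norm we use two published results. The first is stated with signs in place of bits.

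\begin{fact}[{\cite[Theorem 2, with $\alpha=1/4$]{GKKRW}}]\label{fact:matching}
Alice holds $\bv{x}\in\{\pm1\}^{4d}$. Bob holds $d$ disjoint pairs $(u_j,v_j)$ of indices, and signs $w_j$. They are promised that $w_j\bv{x}_{u_j}\bv{x}_{v_j}$ has the same value $z$ for all $j$. Finding $z$ with probability $2/3$ from one message sent by Alice takes $\Omega(\sqrt d)$ bits, even with shared randomness.
\end{fact}

\begin{fact}[\cite{HJMR}]\label{fact:compress}
Let $(X,M)$ be finite random variables. Using shared randomness, Alice, given $X$, can send a message of expected length $O(I(X;M)+1)$ from which Bob draws $M$ with the correct law given $X$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $s=1$]
Let $q=\lfloor1/(10\epsilon^2)\rfloor$, and fix any distribution on valid inputs in Fact~\ref{fact:matching}. Give each column of $\bv{A}$ its own $q$ groups of $4d$ rows, and fill the groups with independent copies of $\bv{x}/\sqrt{4qd}$. If $\mathcal{S}(\bv{A})$ has $\ell$ bits, then some group satisfies $I(\bv{x};\mathcal{S}(\bv{A})\mid\text{seed})\le\ell/(qd)$. Alice puts her input in that group and samples the rest. On the rows of the same group, Bob lets the $j^\text{th}$ column of $\bv{B}$ be $(\bv{e}_{u_j}+w_j\bv{e}_{v_j})/\sqrt2$, and he sets all other rows to zero.

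Both matrices are $1$-sparse frames. The norm $\|\bv{A}^T\bv{B}\|_2$ is $0$ if $z=-1$, and is $1/\sqrt{2q}>2\epsilon$ if $z=1$. So the sketch reveals $z$ with probability $99/100$. Apply Fact~\ref{fact:compress} for each value of the seed, and cut the message off at ten times its overall expected length. This gives a protocol with $O(\ell/(qd)+1)$ bits that succeeds with probability at least $0.89$. The input distribution was arbitrary, so Yao's minimax principle and Fact~\ref{fact:matching} give $\ell=\Omega(qd\sqrt d)=\Omega(d^{3/2}/\epsilon^2)$.
\end{proof}

\end{document}
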